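\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\up}{\overline{\theta}}
\newcommand{\eps}{\varepsilon}

\title{\bf A Converse to Yitzhaki's Theorem:\\ Medians of Linear Regressions in a Nonlinear World}
\author{Claude}
\date{Autonomous unpublished manuscript}

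\begin{document}
\maketitle

\begin{abstract}
Yitzhaki's theorem says that a regression slope is a convex average of marginal effects. We prove a converse for independent, identically distributed, bounded data. Fix any class of regressor distributions and any convex symmetric class of conditional expectation functions. Suppose that some estimator, using $n$ observations, falls within $\eps$ of the range of the marginal effects with probability $0.9$ throughout this model. Then, using order $n^2$ observations, a generalized median of linear regressions does so within $14\eps$. The regressions are chosen without the outcomes and are arranged in pairwise overlapping groups. With high probability, every regression in the group attached to the true regressor distribution estimates a convex average of marginal effects. The exponent two cannot be lowered. One regression suffices if the conditional expectation is unrestricted and the target weights are fixed by the regressor distribution. Neither condition can be dropped. The results concern existence, and do not supply a fast algorithm.
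\end{abstract}

\section{Introduction}

Researchers usually read a regression coefficient as the effect of one variable with the others held fixed. An economist who regresses test scores on class size and family background does not believe that the relationship is linear. She does hope that, if smaller classes help everywhere, her coefficient will say so. Yitzhaki (1996) justified this hope for a single regressor by showing that the slope is a convex average of the derivatives of the conditional expectation. Kunievsky (2025) shows that the same holds with controls $X$ if the first stage $\E[T\mid X]$ of the variable of interest $T$ is linear, and describes the bias that appears otherwise.

The opposite question is left open. A researcher may know something else about the first stage. It may be monotone, or sparse, or linear after one of several transformations. Kunievsky closes by asking why anyone should stay with regression once flexible estimation is needed. Can some other method recover an average of marginal effects in a setting where regressions cannot? The number of possible settings and methods makes this hard to answer one case at a time.

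This paper gives a general answer for i.i.d.\ bounded data. The class of regressor distributions, which we call designs, is arbitrary. The class of conditional expectations need only be convex and symmetric. The competing estimator is arbitrary as well, and we do not specify what it estimates. We ask only that it land, with probability $0.9$, within $\eps$ of the range of the marginal effects. From any such estimator with $n$ observations we build a table of linear regressions on order $n^2$ observations. The table has a column for each design, and any two nonempty columns share a regression. With high probability, all regressions in the true column estimate convex averages of marginal effects to within $14\eps$. The researcher does not know which column is true, but a generalized median of the table lands within its range. Thus a small set of operations, namely running regressions and taking maxima and minima, is enough in every such model.

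Three further results describe the limits of this conclusion. First, the table can be replaced by one regression if the conditional expectation is unrestricted and the target weights are fixed by the design. This turns any lower bound for estimating first-stage residuals into a lower bound for Kunievsky's regression-weighted effect. Second, the exponent two cannot be lowered. Third, medians are sometimes unavoidable. If at least two of three first-stage specifications are linear, the median of three coefficients works, while no single regression does, even when the effect is constant.

A large literature takes an estimator as given and derives its weights. Examples are Angrist and Krueger (1999), Blandhol et al.\ (2022), Goldsmith-Pinkham et al.\ (2024), Ishimaru (2024), and Koles\'ar and Plagborg-M{\o}ller (2025). Knaus (2024) writes several machine learning estimators as weighted sums of outcomes, with weights that may themselves depend on the outcomes. Our result covers every accurate estimator, and our regressions are chosen from the regressors alone. Medians of instrumental variable estimates appear in Han (2008), and their interpretation under heterogeneous effects is studied in \emph{On Instrument Selection Under Heterogeneity} (2026). The min--max form of a generalized median goes back to Moulin (1980).

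The closest antecedents are results on the optimality of linear estimators. Donoho (1994) shows that affine estimators of a linear functional are nearly minimax over a convex class in Gaussian models with a fixed design. Armstrong and Koles\'ar (2018) develop this theory for econometrics. Juditsky and Nemirovski (2020) treat finite unions of convex sets in specified observation schemes by combining pairwise affine estimators through maxima and minima. Our table follows their idea. The new difficulty is that the design is random and belongs to an arbitrary class. The pairwise regressions must then be valid simultaneously, with no bound on the number of designs. For unknown designs, Robins and Ritov (1997) prove that uniform consistency can fail, and Robins et al.\ (2009) give lower bounds for smoothness classes. Gu et al.\ (2026) and Hu and Simchi-Levi (2026) take the worst case over nuisance classes with given error budgets. Our conclusions hold for each class separately. To our knowledge, no converse of this generality was previously available.

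The proof compares the estimator's behavior in the population with its behavior on resamples of a larger data set. Blanc and Valiant (2024) make a related comparison, by other methods, for adversarially corrupted data. We also use the symmetric ghost-sample priors of Catoni (2007), the penalized suprema of Liang et al.\ (2015), and the contraction inequality in the form given by Meir and Zhang (2003).

\section{The Case of a Known Design}

We first fix notation. The regressors $W=(T,X)$ take values in $\cW=[-1,1]\times\mathcal X$, where $\mathcal X\subset\mathbb R^d$ is compact. The outcome satisfies $|Y|\le1$, and observations are i.i.d. Let $\cM_0$ be the set of continuous functions $m:\cW\to[-1,1]$ with a continuous derivative $\partial_tm$. For a probability measure $a$ on $\cW$, which we call a \emph{weight}, write
\[
\theta_a(m)=\int\partial_tm\,da .
\]
Under conditional independence of treatment and potential outcomes, this is an average of causal marginal effects.

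Given $N$ observations, an \emph{instrument} is a vector $z\in\mathbb R^N$ that depends only on $\bW=(W_1,\dots,W_N)$. The corresponding \emph{linear regression} is
\[
\hat\beta_z=\frac1N\sum_{i=1}^Nz_iY_i .
\]
Least squares coefficients have this form, whatever functions of the regressors are included. If $N^{-1}\sum_iz_iT_i=1$, then $\hat\beta_z$ is the instrumental variable coefficient of $Y$ on $T$ with instrument $z$.

Suppose that the design $P$, the distribution of $W$, is known. Put $\mu(X)=\E[T\mid X]$ and assume $V_P=\E[\Var(T\mid X)]>0$. The instrument $z_i=\alpha_P(W_i)$, with $\alpha_P(t,x)=(t-\mu(x))/V_P$, estimates
\begin{equation}\label{nrwe}
\E[\alpha_P(W)m(W)]
=\E\int\partial_tm(t,X)\,\frac{\Cov(T,1\{T>t\}\mid X)}{V_P}\,dt ,
\end{equation}
where $m(W)=\E[Y\mid W]$. This is Kunievsky's Naive Regression-Weighted Effect (NRWE). Its weights are nonnegative, integrate to one, and do not depend on the outcome. With a known design, therefore, one regression always estimates a convex average of marginal effects.

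\section{Unknown Designs and Regression Tables}

We now describe what the researcher knows and what she is willing to report. A \emph{problem} consists of three objects:
\begin{enumerate}
\item a nonempty set $\cD$ of designs, subject to no restriction;
\item a nonempty convex set $\cM\subset\cM_0$ with $\cM=-\cM$;
\item for each $P\in\cD$, a nonempty, convex, weakly closed set $\cK_P$ of acceptable weights.
\end{enumerate}
A data generating process (DGP) is any law of $(W,Y)$ with $W\sim P\in\cD$, $|Y|\le1$ and $\E[Y\mid W]=m(W)$ for some $m\in\cM$. The class $\cM$ may be all of $\cM_0$, or it may impose smoothness, additivity or a constant effect. Define
\[
\lo_P(m)=\min_{a\in\cK_P}\theta_a(m),\qquad
\up_P(m)=\max_{a\in\cK_P}\theta_a(m).
\]

\begin{definition}
Let $\eps>0$. A measurable estimator $\hat\theta$ is \emph{$\eps$-accurate} if, under every DGP,
\[
\Pr\bigl(\lo_P(m)-\eps\le\hat\theta\le\up_P(m)+\eps\bigr)\ge0.9 .
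\]
\end{definition}

If $\cK_P$ contains all weights, the interval $[\lo_P(m),\up_P(m)]$ is the range of $\partial_tm$. Accuracy then says that the estimator is close to \emph{some} convex average of marginal effects, whose weights may depend on the outcome. If $\cK_P$ has one element, accuracy refers to a specified target, such as the NRWE.

\subsection{The Converse}

\begin{definition}
A \emph{regression table} of size $N$ assigns to each $P\in\cD$ and each regressor sample $\bW$ a compact, possibly empty set $\cA_P(\bW)\subset\mathbb R^N$, called a \emph{column}. It also assigns a weight $a_{P,z}\in\cK_P$ to each $z\in\cA_P(\bW)$. None of these objects depends on the outcomes. We require:
\begin{enumerate}
\item[(T1)] Any two nonempty columns have a common element.
\end{enumerate}
The table has \emph{error $\delta$ and failure probability $\eta$} if, in addition:
\begin{enumerate}
\item[(T2)] Under every DGP, with probability at least $1-\eta$, the column $\cA_P$ of the true design is nonempty and
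\[
|\hat\beta_z-\theta_{a_{P,z}}(m)|\le\delta\qquad\text{for all }z\in\cA_P .
\]
\end{enumerate}
\end{definition}

Condition (T2) is Yitzhaki's conclusion, holding at once for every regression in the true column. Condition (T1) makes it usable. Define the \emph{median} of the table as
\begin{equation}\label{med}
\hat\beta_{\rm med}=\inf_{P':\,\cA_{P'}\ne\emptyset}\ \max_{z\in\cA_{P'}}\hat\beta_z ,
\end{equation}
or zero if all columns are empty. With three regressions, and a column for each pair of them, this is the ordinary median. In general, if the true column $\cA_P$ is nonempty, then
\begin{equation}\label{sandwich}
\min_{z\in\cA_P}\hat\beta_z\le\hat\beta_{\rm med}\le\max_{z\in\cA_P}\hat\beta_z .
\end{equation}
The right inequality holds because $\cA_P$ is one of the columns in \eqref{med}. The left holds because every nonempty column meets $\cA_P$. So a table gives an accurate procedure. Our main result goes in the other direction.\footnote{All guarantees for the procedures we construct hold on measurable events of the stated probability. We do not address measurable selection of the procedures themselves.}

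\begin{prop}[Converse to Yitzhaki's Theorem]\label{main}
Consider any problem that admits an $\eps$-accurate estimator based on $n$ observations. For every $N$ there is a regression table of size $N$ with error $14\eps$ and failure probability $1320\,n/\sqrt N$. In particular, under every DGP,
\[
\Pr\bigl(\lo_P(m)-14\eps\le\hat\beta_{\rm med}\le\up_P(m)+14\eps\bigr)\ge1-\frac{1320\,n}{\sqrt N}.
\]
\end{prop}

The constants have not been optimized. They do not depend on the number of controls, on $\cD$, on $\cM$ or on the acceptable weights. No overlap condition or smoothness of the design is assumed.

The proof, given in the Appendix, has three steps. We first differentiate the distribution of $\hat\theta$ with respect to the distribution of the data. The derivatives form a dictionary of candidate instruments. Next we show that this dictionary obeys a uniform law of large numbers at rate $n/\sqrt N$. One factor $\sqrt n$ comes from the size of a derivative. The other comes from the number of ways to assign binary outcomes to $2n$ points. Finally, suppose that two designs both fit the sample but share no valid instrument. Duality then gives two conditional expectations whose effects differ and which the dictionary cannot tell apart. The estimator $\hat\theta$ cannot tell them apart either, contrary to its accuracy.

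\begin{remark}
The proof uses only that the maps $\theta_a$, $a\in\cK_P$, form a convex set of linear functionals that is compact under pointwise convergence. It therefore also applies to average treatment effects and other linear functionals of $m$.
\end{remark}

\subsection{When One Regression Is Enough}

If the researcher specifies her weights and leaves the conditional expectation unrestricted, the table collapses.

\begin{corollary}\label{single}
Let $\cM=\cM_0$ and $\cK_P=\{a_P\}$ for every $P\in\cD$. Suppose there is an $\eps$-accurate estimator based on $n$ observations. For every $N$ there is an instrument $z(\bW)$, the same for all designs, with the following properties.
\begin{enumerate}
\item[(a)] Under every DGP, $|\hat\beta_z-\theta_{a_P}(m)|\le42\eps$ with probability at least $1-1320\,n/\sqrt N$.
\item[(b)] If $V_P>0$ and $a_P$ is the NRWE weight, then with probability at least $1-1321\,n/\sqrt N$,
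\[
\frac1N\sum_{i=1}^N\Bigl|z_i-\frac{T_i-\mu(X_i)}{V_P}\Bigr|\le42\eps+\frac1{n\sqrt{V_P}} .
\]
\end{enumerate}
\end{corollary}

Kunievsky recommends modeling the first stage. Part (b) shows that, with an unrestricted conditional expectation, every method for the NRWE implicitly does so. Suppose that $V_P$ is bounded away from zero on $\cD$. If the normalized first-stage residuals cannot be estimated faster than $N^{-r}$ for some $r<1/2$, then the NRWE cannot be estimated faster than $n^{-2r}$. In particular, root-$n$ estimation of the NRWE requires that these residuals be estimable at rate $N^{-1/4}$, whatever the class of designs.

\subsection{Why the Sample Size Is Squared}

Proposition \ref{main} uses more data than the estimator it replaces. In general this is necessary.

\begin{prop}[Sharpness of the exponent]\label{sharp}
For every $\gamma\in(0,1)$ there are a constant $c>0$ and a sequence of problems with constant marginal effects such that, for all large $n$:
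\begin{enumerate}
\item[(a)] some estimator based on $n$ observations is $O(n^{-\gamma/16})$-accurate;
\item[(b)] no regression table of size $N\le n^{2-\gamma}$ has error $c$ and failure probability $c$.
\end{enumerate}
\end{prop}

In the example, one of two strata is confounded. Which one it is can be learned from the correlation between the outcomes of observations that share a covariate cell. Such pairs appear long before the individual cells are well populated. A quadratic statistic can use them, but a table cannot.

\subsection{Illustration: Levels, Logs and Medians}

Kunievsky notes that a first stage that is linear for $T$ will rarely be linear for its logarithm. Consider a researcher who is unsure which transformations are right. Let $\psi_1,\dots,\psi_k$ be continuous and strictly increasing on $[-1,1]$, with $1,\psi_1,\dots,\psi_k$ linearly independent. An example is $t$, $\log(2+t)$ and $\sqrt{2+t}$. Let $\hat\beta_j$ be the coefficient on $T$ when $\psi_j(T)$ is the instrument and $(1,X)$ are the controls.

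Take $\mathcal X=[0,1]$. For $S\subset\{1,\dots,k\}$, let $\cD_S$ contain the designs such that $\Var(X)\ge1/20$, the conditional density of $T$ is at least $1/4$, and $\E[\psi_j(T)\mid X]$ is affine for all $j\in S$. The researcher knows that $P\in\bigcup_{S\in\cS}\cD_S$, where $\cS$ is a nonempty family of nonempty sets. She accepts all weights. Call a sequence of estimators \emph{uniformly consistent} if its distance from $[\lo_P(m),\up_P(m)]$ tends to zero in probability, uniformly over DGPs.

\begin{prop}[Competing first stages]\label{logs}
In this setting, let $\cM$ be either $\cM_0$ or its subset of functions $\beta t+g(x)$.
\begin{enumerate}
\item[(a)] A uniformly consistent estimator exists if and only if any two sets in $\cS$ intersect. In that case $\min_{S\in\cS}\max_{j\in S}\hat\beta_j$ is one.
\item[(b)] A uniformly consistent linear regression exists if and only if all sets in $\cS$ have a common element.
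\end{enumerate}
\end{prop}

Knowing that either the level or the log specification is right is therefore not enough. Knowing that two of three specifications are right is enough for the median, but not for any single regression. The case $\cM=\cM_0$ shows that Corollary \ref{single} needs specified weights. In the constant-effect case all weights give the same target, so the corollary also needs an unrestricted $\cM$.

\section{Conclusion}

Yitzhaki's theorem shows that regression can summarize a nonlinear relationship. Proposition \ref{main} shows that, for bounded data and convex symmetric outcome models, any accurate summary of marginal effects can be replaced by a median of regressions. The error grows by a constant factor and the sample size is squared. Whether such a summary can be learned at all thus depends on whether the designs that fit the data share valid instruments, pair by pair.

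Two qualifications matter in practice. Our table is built from an existing estimator and may be very large. Also, by Proposition \ref{sharp}, other methods can need far fewer observations. It would be useful to know which classes of designs admit tables that are both easy to compute and free of this loss.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Angrist, J. and A. Krueger (1999). Empirical strategies in labor economics. \emph{Handbook of Labor Economics} 3A.

Armstrong, T. and M. Koles\'ar (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86.

Blanc, G. and G. Valiant (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.

Blandhol, C., J. Bonney, M. Mogstad and A. Torgovitsky (2022). When is TSLS actually LATE? NBER Working Paper 29709.

Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56.

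Donoho, D. (1994). Statistical estimation and optimal recovery. \emph{Annals of Statistics} 22.

Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39.

Goldsmith-Pinkham, P., P. Hull and M. Koles\'ar (2024). Contamination bias in linear regressions. \emph{American Economic Review} 114.

Gu, Y., Q. Yin, T. Cai and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Han, C. (2008). Detecting invalid instruments using $L_1$-GMM. \emph{Economics Letters} 101.

Hu, H. and D. Simchi-Levi (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Ishimaru, S. (2024). Empirical decomposition of the IV--OLS gap with heterogeneous and nonlinear effects. \emph{Review of Economics and Statistics} 106.

Juditsky, A. and A. Nemirovski (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. \emph{Information and Inference} 9.

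Knaus, M. (2024). Treatment effect estimators as weighted outcomes. arXiv:2411.11559.

Koles\'ar, M. and M. Plagborg-M{\o}ller (2025). Dynamic causal effects in a nonlinear world: the good, the bad, and the ugly. arXiv:2411.10415.

Kunievsky, N. (2025). Linear regression in a nonlinear world. arXiv:2512.13645.

Liang, T., A. Rakhlin and K. Sridharan (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Conference on Learning Theory}.

Meir, R. and T. Zhang (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{Journal of Machine Learning Research} 4.

Moulin, H. (1980). On strategy-proofness and single peakedness. \emph{Public Choice} 35.

\emph{On Instrument Selection Under Heterogeneity} (2026). arXiv:2612.14104.

Robins, J. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16.

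Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3.

Yitzhaki, S. (1996). On using linear regressions in welfare economics. \emph{Journal of Business \& Economic Statistics} 14.

\endgroup

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{main}}

For a measure $R$, write $Rf=\int f\,dR$. If $R$ is a probability on $\cW$ and $|m|\le1$, let $R_m$ be the law of $(W,Y)$ with $W\sim R$ and $Y\in\{-1,1\}$ having conditional mean $m(W)$. Let $\hP$ be the empirical distribution of $\bW$.

\paragraph{Step 1: A dictionary of instruments.}
Let $\cB=\{j\eps:j\in\mathbb Z,\ |j|\le2\sqrt n\}$, so that $|\cB|\le5^n$. For $b\in\cB$, let $F_b$ be the indicator of $\hat\theta>b$, averaged over all orderings of the $n$ observations. It is a symmetric function with values in $[0,1]$.

Given $2n$ points $o_j^+,o_j^-\in\cW\times\{-1,1\}$, $j\le n$, and independent fair signs $\sigma_j$, put
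\[
h_j=\E_\sigma\bigl[\sigma_jF_b(o_1^{\sigma_1},\dots,o_n^{\sigma_n})\bigr].
\]
The $\sigma_j$ are orthonormal and have mean zero, so Bessel's inequality gives $\sum_jh_j^2\le\Var_\sigma(F_b)\le1/4$. Let $r$ list the $2n-1$ points other than $o_1^+$, and define $\phi_{b,r}(o_1^+)=2nh_1$. For any law $Q$ on $\cW\times\{-1,1\}$ and $r\sim Q^{2n-1}$,
\begin{equation}\label{grad}
\E_r\phi_{b,r}(o)=n\bigl\{Q^{n-1}F_b(o,\cdot)-Q^nF_b\bigr\},
\qquad
\E_r\,Q\phi_{b,r}^2\le n .
\end{equation}
The identity follows by averaging over $\sigma_1$. For the inequality, note that when all $2n$ points are drawn from $Q$, the $h_j$ have the same distribution. Hence $\E h_1^2\le1/(4n)$.

For $\omega=(b,s,r)$ with $s\in\{-1,1\}$, set $g_\omega(w)=\phi_{b,r}(w,s)$. For a probability $R$ on $\cW$, let $\Lambda_R$ be the following law of $\omega$. The threshold $b$ is uniform on $\cB$, the sign $s$ is fair, and each point of $r$ consists of a draw from $R$ and a fair sign, all independently.

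A \emph{pair} is a joint distribution of $(\omega,c)$ with $|c|\le1$. It defines a function $f(w)=\E_{\omega,c}[c\,g_\omega(w)]$. The pair is \emph{admissible for $R$} if
\begin{equation}\label{adm}
\mathrm{law}(\omega)\le e^{4n}\Lambda_R,
\qquad
\E_{\omega,c}[c^2\,Rg_\omega^2]\le n .
\end{equation}
Let $\cG(R)$ be the closure in $L^2(R)$ of the functions defined by admissible pairs. Mixing pairs and changing the sign of $c$ preserve \eqref{adm}. So $\cG(R)$ is convex and symmetric. It is also bounded and closed, hence weakly compact.

\begin{lemma}\label{interp}
Let $R^0,R^1$ be probabilities on $\cW$, let $|m^0|,|m^1|\le1/2$, and put $R=(R^0+R^1)/2$. For $Q_0=R^0_{m^0}$, $Q_1=R^1_{m^1}$ and every $b\in\cB$,
\[
|Q_1^nF_b-Q_0^nF_b|\le4\sup_{f\in\cG(R)}|R^1f-R^0f|+4\sup_{f\in\cG(R)}|R^1(fm^1)-R^0(fm^0)| .
\]
\end{lemma}

\begin{proof}
For $u\in(0,1)$ let $Q_u=(1-u)Q_0+uQ_1$. Draw $r\sim Q_u^{2n-1}$ and an independent fair sign $s$, and put $\omega=(b,s,r)$. By \eqref{grad},
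\begin{align}
\frac{d}{du}Q_u^nF_b&=\E_r(Q_1-Q_0)\phi_{b,r}\notag\\
&=\E_\omega\bigl[(R^1-R^0)g_\omega\bigr]+\E_\omega\bigl[s\{R^1(g_\omega m^1)-R^0(g_\omega m^0)\}\bigr].\label{der}
\end{align}
Let $\bar R$ be the product of $R$ and the law of a fair sign. Since $|m^0|,|m^1|\le1/2$,
\[
u(1-u)\bar R\le Q_u\le3\bar R .
\]
The upper bound gives $\mathrm{law}(\omega)\le|\cB|\,3^{2n-1}\Lambda_R\le e^{4n}\Lambda_R$. The lower bound and \eqref{grad} give $u(1-u)\E_\omega Rg_\omega^2\le n$. Thus both $c=\sqrt{u(1-u)}$ and $c=s\sqrt{u(1-u)}$ give admissible pairs. The two terms of \eqref{der} are therefore bounded in absolute value by the two suprema, each divided by $\sqrt{u(1-u)}$. Integrate, using $\int_0^1\{u(1-u)\}^{-1/2}du=\pi<4$.
\end{proof}

\paragraph{Step 2: A uniform law of large numbers.}
For a design $P$, put $\cG_P=\cG((P+\hP)/2)$. This class depends on the sample. Its members have well-defined values at the sample points.\footnote{The suprema below are measurable. Represent each point of $r$ drawn from an empirical distribution by its index in the sample. A pair can then be described by a bounded density and the conditional mean of $c$ on a fixed standard Borel space. A countable dense family of these suffices, after shrinking $c$ slightly if the second constraint in \eqref{adm} binds.}

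\begin{lemma}\label{ulln}
Let $O_i=(W_i,Y_i)$ be i.i.d.\ with $W_i\sim P$. Let $\psi(o,u)$ be measurable and $1$-Lipschitz in $u$, with $\psi(o,0)=0$. Define
\[
\Delta_\psi(f)=\frac1N\sum_{i=1}^N\psi(O_i,f(W_i))-\int\psi(o,f(w))\,d\,\mathrm{law}(O_1)(o).
\]
Then $\E\sup_{f\in\cG_P}|\Delta_\psi(f)|\le22\,n/\sqrt N$.
\end{lemma}

\begin{proof}
Since $0\in\cG_P$, it suffices to bound $\E\sup\Delta_\psi$ by $11n/\sqrt N$ and apply the result to $\pm\psi$. By continuity we may take the supremum over admissible pairs. For any $\kappa>0$, such a pair satisfies
\[
\Delta_\psi(f)\le2\kappa n+\Delta_\psi(f)-\kappa\,\E_{\omega,c}\bigl[c^2(\hP+P)g_\omega^2\bigr].
\]

Let $O_1',\dots,O_N'$ be an independent copy of the sample, with empirical regressor distribution $\hP'$. Put $R'=(2P+\hP+\hP')/4$. Let $\mathcal H$ be the set of all pairs with $\mathrm{law}(\omega)\le e^{6n}\Lambda_{R'}$. Because $(P+\hP)/2\le2R'$, this set contains every admissible pair. Writing population means as expectations over the second sample gives
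\begin{align*}
\E\sup\Delta_\psi\le2\kappa n+\E\sup_{\mathcal H}\Bigl\{&\frac1N\sum_i\bigl[\psi(O_i,f(W_i))-\psi(O_i',f(W_i'))\bigr]\\
&-\kappa\,\E_{\omega,c}\bigl[c^2(\hP+\hP')g_\omega^2\bigr]\Bigr\}.
\end{align*}
Exchanging $O_i$ and $O_i'$ changes neither $\mathcal H$ nor the penalty. We may therefore multiply the summands by independent fair signs $\xi_i$. Splitting the supremum between the two samples yields
\begin{equation}\label{symm}
\E\sup\Delta_\psi\le2\kappa n+2\,\E\sup_{\mathcal H}\Bigl\{\frac1N\sum_i\xi_i\psi(O_i,f(W_i))-\kappa\,\E_{\omega,c}[c^2\hP g_\omega^2]\Bigr\}.
\end{equation}

Condition on both samples. Replacing each $\psi(O_i,f(W_i))$ by $f(W_i)$ can only increase the expected supremum. Indeed, for any function $A$ of the index $v$ and any $1$-Lipschitz $\varphi$,
\begin{align*}
\E_\xi\sup_v\{A(v)+\xi\varphi(x_v)\}
&\le\tfrac12\sup_{v,v'}\{A(v)+A(v')+|x_v-x_{v'}|\}\\
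&=\E_\xi\sup_v\{A(v)+\xi x_v\},
\end{align*}
and we apply this to one coordinate at a time.

After this replacement, set
\[
\Xi_\omega=\frac{\sum_i\xi_ig_\omega(W_i)}{\{\sum_ig_\omega(W_i)^2\}^{1/2}},
\]
with $0/0=0$. Maximizing the quadratic in $c$ bounds the expression in braces by $\E_\omega[\Xi_\omega^2]/(4\kappa N)$. For every pair in $\mathcal H$, Jensen's inequality gives
\[
\tfrac14\E_\omega\Xi_\omega^2\le\log\E_\omega e^{\Xi_\omega^2/4}\le6n+\log\int e^{\Xi_\omega^2/4}\,d\Lambda_{R'}(\omega).
\]
The right side does not depend on the pair. For each $\omega$, Hoeffding's lemma and a standard normal variable $Z$ give
\[
\E_\xi e^{\Xi_\omega^2/4}=\E_Z\E_\xi e^{Z\Xi_\omega/\sqrt2}\le\E_Ze^{Z^2/4}=\sqrt2 .
\]
So the expected supremum in \eqref{symm} is at most $7n/(\kappa N)$. Taking $\kappa=\sqrt{7/N}$ bounds \eqref{symm} by $4\sqrt7\,n/\sqrt N<11n/\sqrt N$.
\end{proof}

By Markov's inequality, for each such $\psi$,
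\begin{equation}\label{markov}
\Pr\Bigl(\sup_{f\in\cG_P}|\Delta_\psi(f)|>\tfrac1{20}\Bigr)\le\frac{440\,n}{\sqrt N}.
\end{equation}
Say that $P$ \emph{fits} $\bW$ if
\begin{equation}\label{fit}
|\hP f-Pf|\le\tfrac1{20}
\quad\text{and}\quad
\bigl|\hP|f|-P|f|\bigr|\le\tfrac1{20}
\qquad\text{for all }f\in\cG_P .
\end{equation}
The true design fits except with probability at most $880\,n/\sqrt N$.

\paragraph{Step 3: Two designs that fit share an instrument.}
Call $(\alpha,a)\in40\eps\,\cG_P\times\cK_P$ \emph{valid for $P$} if
\begin{equation}\label{valid}
\sup_{m\in\cM}|P(\alpha m)-\theta_a(m)|\le8\eps .
\end{equation}

\begin{lemma}\label{pair}
If $P,P'\in\cD$ both fit $\bW$, there are $(\alpha,a)$ valid for $P$ and $(\alpha',a')$ valid for $P'$ such that $\hP|\alpha-\alpha'|\le8\eps$.
\end{lemma}

\begin{proof}
We first show that, for every design in $\cD$ and every $m\in\cM$,
\begin{equation}\label{range}
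\lo_P(m)\le2\eps\sqrt n,\qquad\up_P(m)\ge-2\eps\sqrt n .
\end{equation}
Compare the DGP $P_{m/\sqrt n}$ with the DGP in which $Y$ is an independent fair sign. Their chi-squared divergence is $Pm^2/n\le1/n$. So the Kullback--Leibler divergence between their $n$-fold products is at most one, and the total variation distance is at most $1/\sqrt2<0.8$. The two events on which $\hat\theta$ is accurate must therefore intersect. This gives $\lo_P(m)/\sqrt n-\eps\le\eps$. The second inequality follows by replacing $m$ with $-m$.

Now take $m,m'\in\frac12\cM$ and a function $y$ on the sample points with $|y|\le1/2$. Put
\[
G=\lo_{P'}(m')-\up_P(m),
\]
\[
D=\sup_{f\in\cG_P}|P(fm)-\hP(fy)|+\sup_{f\in\cG_{P'}}|P'(fm')-\hP(fy)| .
\]
We claim that
\begin{equation}\label{gap}
G\le4\eps+40\eps D .
\end{equation}
Suppose $G>4\eps$, and let $\lambda=4\eps/G$. Then $\lo_{P'}(\lambda m')-\up_P(\lambda m)=4\eps$. Choose a multiple $b$ of $\eps$ with
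\[
\up_P(\lambda m)+\eps\le b<\lo_{P'}(\lambda m')-\eps .
\]
By \eqref{range}, $b\in\cB$. Accuracy gives $(P_{\lambda m})^nF_b\le0.1$ and $(P'_{\lambda m'})^nF_b\ge0.9$. Apply Lemma \ref{interp} to compare each of these with $(\hP_{\lambda y})^nF_b$. Since both designs fit,
\[
0.8\le4\bigl(\tfrac1{20}+\tfrac1{20}+\lambda D\bigr).
\]
Hence $\lambda D\ge0.1$ and $G=4\eps/\lambda\le40\eps D$. This proves \eqref{gap}.

Consider the payoff
\[
L=\{P(\alpha m)-\theta_a(m)\}+\{\theta_{a'}(m')-P'(\alpha'm')\}+\hP\{(\alpha'-\alpha)y\}.
\]
The minimizing player chooses $(\alpha,a,\alpha',a')$ in $40\eps\,\cG_P\times\cK_P\times40\eps\,\cG_{P'}\times\cK_{P'}$. The maximizing player chooses $(m,m',y)$ as above. For each such choice, the symmetry of the dictionaries and \eqref{gap} give
\[
\min L=G-40\eps D\le4\eps .
\]
The minimizer's set is convex and compact in the product of the weak topologies. The payoff is continuous and affine on that set, and affine on the maximizer's convex set. Under these conditions, the minimax theorem of Fan (1953) states that $\min\sup L=\sup\min L$. So some $(\alpha,a,\alpha',a')$ has $\sup L\le4\eps$.

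The three terms of $L$ involve separate variables $m$, $m'$ and $y$, and each vanishes when its variable is zero. The supremum of each term is therefore at most $4\eps$. Using the symmetry of $\cM$ and removing the factors $1/2$ gives the lemma.
\end{proof}

\paragraph{Step 4: The table.}
If $P$ does not fit $\bW$, let $\cA_P$ be empty. Otherwise let $\cA_P$ contain all $z\in\mathbb R^N$ such that
\begin{equation}\label{col}
\frac1N\sum_i|z_i-\alpha(W_i)|\le4\eps
\end{equation}
for some $(\alpha,a)$ valid for $P$. Let $a_{P,z}$ be the weight $a$ of one such choice. The valid choices form a weakly compact set, and evaluation at a sample point is weakly continuous. Hence $\cA_P$ is compact.

If $P$ and $P'$ both fit, Lemma \ref{pair} shows that $z_i=\{\alpha(W_i)+\alpha'(W_i)\}/2$ belongs to both columns. This proves (T1). Taking $P'=P$ shows that a design that fits has a nonempty column.

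Now fix a DGP and apply \eqref{markov} with $\psi((w,y),u)=yu$. Except with probability $1320\,n/\sqrt N$, the true design fits and
\[
\Bigl|\frac1N\sum_i\alpha(W_i)Y_i-P(\alpha m)\Bigr|\le2\eps
\qquad\text{for all }\alpha\in40\eps\,\cG_P .
\]
On this event, \eqref{col}, \eqref{valid} and $|Y_i|\le1$ give
\[
|\hat\beta_z-\theta_{a_{P,z}}(m)|\le4\eps+2\eps+8\eps=14\eps
\qquad\text{for all }z\in\cA_P .
\]
This proves (T2). The statement about the median follows from \eqref{sandwich}. \qed

\subsection{Proof of Corollary \ref{single}}

Use the table just constructed, with distance $N^{-1}\sum_i|z_i-z_i'|$. For any probability $P$ and any $h\in L^1(P)$, approximation of the sign of $h$ by smooth functions gives
\begin{equation}\label{dual}
\sup_{m\in\cM_0}P(hm)=P|h| .
\end{equation}
Suppose that $P$ fits, and that $(\alpha,a_P)$ and $(\tilde\alpha,a_P)$ are valid. By \eqref{valid} and \eqref{dual}, $P|\alpha-\tilde\alpha|\le16\eps$. Also $(\alpha-\tilde\alpha)/(80\eps)\in\cG_P$, so \eqref{fit} gives $\hP|\alpha-\tilde\alpha|\le20\eps$. By \eqref{col}, every column has diameter at most $28\eps$.

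Let $z$ be any element of any nonempty column, or zero if there is none. When the true design $P$ fits, (T1) places $z$ within $28\eps$ of $\cA_P$. Part (a) now follows from (T2).

For part (b), on the same event $z$ is within $32\eps$ of $(\alpha(W_i))_{i\le N}$ for some valid $\alpha$. By \eqref{nrwe}, \eqref{valid} and \eqref{dual}, $P|\alpha-\alpha_P|\le8\eps$. Apply \eqref{markov} to
\[
\psi((w,y),u)=\Bigl|u-\frac{\alpha_P(w)}{40\eps}\Bigr|-\Bigl|\frac{\alpha_P(w)}{40\eps}\Bigr| .
\]
Except with probability $440\,n/\sqrt N$, every valid $\alpha$ satisfies
\[
\hP|\alpha-\alpha_P|\le8\eps+2\eps+(\hP-P)|\alpha_P| .
\]
Since $P\alpha_P^2=1/V_P$, Chebyshev's inequality bounds the last term by $1/(n\sqrt{V_P})$, except with probability $n^2/N$. We may assume $N\ge n^2$, as otherwise there is nothing to prove. Adding the errors and the failure probabilities gives (b). \qed

\subsection{Proof of Proposition \ref{sharp}}

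\paragraph{The problem.}
Let $k=\lceil n^{2-\gamma/2}\rceil$ and $L=n^5$. The controls are $X=(J,U,S)$. The cell $J$ equals $A$ or $B$ with probability $1/3$ each, and is otherwise uniform on $\{1,\dots,k\}$. The treatment $T$ is a fair sign in cells $A$ and $B$, and is zero elsewhere. The variable $U$ is independent of $(J,T)$ and uniform on $\{1,\dots,L\}$. Finally, $S=\zeta\,\sigma(U)$, where $\sigma\in\{-1,1\}^L$ is a parameter and $\zeta$ is a latent sign. There are two types of design.
\begin{itemize}
\item Type I: $\zeta=T$ in cell $A$. Elsewhere $\zeta$ is an independent fair sign.
\item Type II, with an additional parameter $\tau\in\{-1,1\}^k$: $\zeta=T$ in cell $B$, and $\zeta=\tau(J)$ in the numbered cells. In cell $A$, $\zeta$ is an independent fair sign.
\end{itemize}
Let $\cM$ consist of the functions $\beta t+s\,g(u)$ with $|\beta|\le1/2$ and $|g|\le1/2$. Every weight gives the target $\beta$, so the choice of $\cK_P$ is immaterial.

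\paragraph{Part (a).}
Put $\rho=\E[g(U)\sigma(U)]$ and
\[
c_A=\E[TY\mid J=A],\qquad c_B=\E[TY\mid J=B],\qquad v=\frac1k\sum_{j=1}^k\E[Y\mid J=j]^2 .
\]
Then $(c_A,c_B,v)$ equals $(\beta+\rho,\beta,0)$ under type I, and $(\beta,\beta+\rho,\rho^2)$ under type II. Sample averages estimate $c_A$ and $c_B$ at rate $n^{-1/2}$. The statistic
\[
\hat v=\frac{9k}{n(n-1)}\sum_{i\ne l}1\{J_i=J_l\in\{1,\dots,k\}\}Y_iY_l
\]
is unbiased for $v$. Its kernel has second moment at most $9k$, and conditional mean at most $3$ in absolute value given one observation. Its variance is therefore $O(1/n+k/n^2)=O(n^{-\gamma/2})$.

Report $\hat c_A$ if $\hat v>n^{-\gamma/8}$, and $\hat c_B$ otherwise. With probability tending to one uniformly, the confounded cell is selected only if $\rho^2\le2n^{-\gamma/8}$. This proves (a).

\paragraph{Part (b).}
Let $q=\lceil4/\gamma\rceil$ and $c=1/(2q+9)$. Suppose that a table as in (b) exists. With probability $1-o(1)$, the $U_i$ are distinct and no numbered cell contains more than $q$ observations. The exceptional probabilities are at most $N^2/L$ and $k(N/k)^{q+1}$.

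We couple two random designs with one regressor sample. Draw $(J_i,T_i,U_i)$ as above, and let the $S_i$ be independent fair signs. Draw latent signs $\zeta_i$ as in type I. Independently, draw a uniform $\tau$ and latent signs $\zeta_i'$ as in type II. When the $U_i$ are distinct, set $\sigma(U_i)=\zeta_iS_i$ and $\sigma'(U_i)=\zeta_i'S_i$, and fill in the other entries with fair signs. This defines a type I design $P$ and a type II design $P'$. Up to $o(1)$ in total variation, each of $(P,\bW)$ and $(P',\bW)$ is distributed as a uniformly chosen design of its type together with a sample from it.

As vectors in $\mathbb R^N$,
\begin{equation}\label{decomp}
T=\zeta+\zeta'-\zeta\,1\{J\ne A\}-\zeta'\,1\{J=A\}-\tau(J)\,1\{J\in\{1,\dots,k\}\}.
\end{equation}
Split the last term into $q$ vectors, each using at most one observation per cell. Together with the preceding two terms, this gives $q+2$ vectors. Each consists of independent fair signs on a set determined by $\bW$, and zeros elsewhere. The signs are independent of either $(P,\bW)$ or $(P',\bW)$. Each vector is the average of two full vectors of independent fair signs, obtained by filling the zeros with new signs and with their negatives. Each full vector is an outcome vector with $m=0$, under $P$ or under $P'$.

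In addition, $\zeta/2$ is an outcome vector with $\beta=0$ under $P$, taking $g=\sigma/2$. The same is true of $\zeta'/2$ under $P'$. Finally, $T/2$ is an outcome vector with $\beta=1/2$. This makes $2q+7$ outcome vectors in all. Since $(2q+7)c<1$, for large $n$ condition (T2) holds for all of them at once with positive probability.

On this event, (T1) gives some $z\in\cA_P\cap\cA_{P'}$. The outcome $T/2$ gives $N^{-1}\sum_iz_iT_i\ge1-2c$. By \eqref{decomp}, the same quantity is at most $4c+(q+2)c$. Hence $1\le(q+8)c$, a contradiction. \qed

\subsection{Proof of Proposition \ref{logs}}

\paragraph{Sufficiency.}
Suppose $P\in\cD_S$ and $j\in S$. The residual from the linear projection of $\psi_j(T)$ on $(1,X)$ is $\psi_j(T)-\E[\psi_j(T)\mid X]$. So the probability limit of $\hat\beta_j$ is
\[
\frac{\E[\Cov(\psi_j(T),m(T,X)\mid X)]}{\E[\Cov(\psi_j(T),T\mid X)]}
=\frac{\E\int\partial_tm(t,X)\,\Cov(\psi_j(T),1\{T>t\}\mid X)\,dt}{\E[\Cov(\psi_j(T),T\mid X)]}.
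\]
This is a convex average of marginal effects, because $\psi_j$ is increasing. The lower bound on the conditional density keeps the denominator away from zero. All variables are bounded and $\Var(X)\ge1/20$, so convergence is uniform by Chebyshev's inequality. The argument for \eqref{sandwich} gives sufficiency in (a). For (b), use $\hat\beta_j$ with $j$ common to all the sets.

\paragraph{A family of indistinguishable DGPs.}
Let $\langle\cdot,\cdot\rangle$ denote covariance under the uniform law on $[-1,1]$. By linear independence, there are continuous mean-zero functions $u_1,\dots,u_k$ with $\langle u_j,\psi_l\rangle=\langle t,\psi_j\rangle1\{j=l\}$. Put $u_0=t-\sum_{j\ge1}u_j$, which is orthogonal to every $\psi_l$. Choose $b>0$ with $b\sum_{j=0}^k\|u_j\|_\infty\le1/4$. In particular, $b\le1/4$.

Let $X$ be uniform on $\{1/L,2/L,\dots,1\}$ with $L=N^3$, where $N\ge2$ is the sample size. Attach an independent fair sign $\sigma(x)$ to each grid point. Suppose that $u$ has mean zero, satisfies $|u|\le1/2$, and is orthogonal to $\psi_l$ for $l\in S$. Give $T$ the conditional density $\{1+\sigma(x)u(t)\}/2$. This design lies in $\cD_S$. Let $Y\in\{-1,1\}$ have conditional mean $\beta T+\sigma(X)/2$, with $|\beta|\le1/2$. After continuous interpolation of $\sigma$, this is a DGP with constant effect $\beta$ for either choice of $\cM$.

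When the $X_i$ are distinct, the pairs $(\sigma(X_i),T_i)$ are independent, $T_i$ is uniform, and $\E[\sigma(X_i)\mid T_i]=u(T_i)$. Averaged over $\sigma$, the law of the data is therefore within $1/N$ in total variation of the following reference law. The variable $T$ is uniform and independent of $X$, and $Y$ is binary with conditional mean
\begin{equation}\label{ref}
\beta T+u(T)/2 .
\end{equation}

\paragraph{Necessity in (a).}
Suppose $S,S'\in\cS$ are disjoint. In $\cD_S$, take $\beta=0$ and $u=2b\sum_{j\in\{0,\dots,k\}\setminus S}u_j$. In $\cD_{S'}$, take $\beta=b$ and $u=-2b\sum_{j\in S}u_j$. Both choices give the same function \eqref{ref}, while their effects are $0$ and $b$. No estimator can be uniformly consistent.

\paragraph{Necessity in (b).}
Suppose that the sets in $\cS$ have no common element, and that $\hat\beta_z$ is uniformly consistent. For each $j\in\{0,\dots,k\}$, some $S\in\cS$ omits $j$. Taking $\beta=0$ and $u=2bu_j$ in $\cD_S$ shows that $\hat\beta_z\to0$ in probability under the reference design, for a binary outcome $Y^{(j)}$ with conditional mean $bu_j(T)$.

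Generate these $k+1$ outcomes independently given the regressors, and average them. By linearity, $\hat\beta_z\to0$ for the averaged outcome as well. But this outcome lies in $[-1,1]$ and has conditional mean $bT/(k+1)$, and the reference design belongs to every $\cD_S$. Uniform consistency then requires $\hat\beta_z\to b/(k+1)$, a contradiction. \qed

\end{document}
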